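\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal G}

\title{\bf Observationally Equivalent Score-Driven Factor Models:
Minimax Rates under Series-by-Series Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately factor dynamics can be estimated from an approximate
factor model with $N$ series and $T$ periods. The factors follow a correctly
specified Gaussian or Student's $t$ score-driven model for the location or the
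variance, with a contracting filter and more than four moments. Factor GARCH is
one such model. The idiosyncratic series are weakly cross-correlated, and each
of them, taken alone, is independent of the factors. We show that, locally, any
two parameter values within distance of order $1/N$ generate exactly the same
panel for suitable idiosyncratic components. Hence, if the class admits
idiosyncratic series that are sufficiently variable and persistent, no
estimator improves on the rate $N^{-1}+T^{-1/2}$ of Barigozzi and D'Innocenzo
(2026), even with known loadings. When the information matrix is nonsingular,
this rate is attained locally if the loadings are known or there is one factor.
If the idiosyncratic series must be \emph{jointly} independent of the factors,
the equivalence survives in the Gaussian location model but fails in the
one-factor Student's $t$ location model.
\end{abstract}

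\section{Introduction}

We construct pairs of approximate factor models that have different nonlinear
factor dynamics and identical observations. The construction limits how far the
results of Barigozzi and D'Innocenzo (2026), hereafter BD, can be improved.
They fit a score-driven model to Principal Components (PCs), obtain the rate
$N^{-1}+T^{-1/2}$ for its parameter $\theta$, and derive root-$T$ inference
when $\sqrt T/N\to0$.

There is reason to think that the term $N^{-1}$ is a removable bias. An
estimated factor is the true one plus an error of variance $O(1/N)$. With
Gaussian linear dynamics, such an error can imitate a change in $\theta$. With
GARCH dynamics, however, added noise takes the process out of the model, so a
long sample might reveal the noise and permit a correction. A lower bound must
exclude this by matching the entire law of the panel.

The idea is as follows. Let $F$ and $B$ be independent paths of the model, with
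parameters $\theta$ and $\theta'$. Their sum does not tell which one is the
factor and which one is the noise. We show that the two laws can be
interchanged by swapping the paths during only a fraction
$O(\|\theta-\theta'\|)$ of the periods. We then take $N$ versions of $B$ that
coincide during those periods and are otherwise conditionally independent.
Their cross-covariances are $O(\|\theta-\theta'\|)$, so they are valid
idiosyncratic components when $\|\theta-\theta'\|=O(1/N)$.

There are three main results. They concern the four specifications of Section 2
of BD, with a contracting filter, more than four moments, and positive
coefficients in the variance models. First, for any number of factors and any
bounded loadings, two parameters near a given point and within $O(1/N)$ of each
other are observationally equivalent (Theorem \ref{thm:equiv}). Second,
$N^{-1}+T^{-1/2}$ is a minimax lower bound for every coordinate of $\theta$,
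provided the idiosyncratic moment and memory bounds are large enough to admit
the construction (Theorem \ref{thm:lower}). No bias correction can then be
uniformly root-$T$ consistent when $\sqrt T/N\to\infty$. Third, with
nonsingular information the bound is attained locally, if the loadings are
known or there is one factor (Theorem \ref{thm:upper}).

These results use Assumption 5(i) of BD as it is written: for each $i$, the
$i$th idiosyncratic series is independent of the factors. We call this
\emph{series-by-series independence}. The proof of Proposition 3 of BD uses
independence of the whole idiosyncratic array, which is why we prove a separate
upper bound. The distinction matters. Under joint independence, we prove the
equivalence for the Gaussian location model, disprove it for the one-factor
Student's $t$ location model, and leave the variance models open. Under mere
uncorrelatedness, the ambiguity grows to order $N^{-1/2}$ for a Gaussian GARCH
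factor with eight moments (Proposition \ref{prop:other}).

\paragraph{Related literature.}
Approximate factor models are identified as $N\to\infty$ (Chamberlain and
Rothschild, 1983), and the condition $\sqrt T/N\to0$ appears in Bai (2003) and
Bai and Ng (2006). Gon\c calves and Perron (2014, 2020) and Jiang et al.\
(2025) study the bias of linear factor-augmented regressions when such
conditions fail, and correct it under further assumptions. Lower bounds for the
low-rank component are given by Agarwal et al.\ (2012), Zhu (2019), and Liu
(2026). We know of no earlier lower bound of order $1/N$ for nonlinear factor
dynamics. In the opposite direction, Evdokimov and Zeleneev (2025) remove the
bias due to small measurement errors in nonlinear models.

Our main tool is a representation of the factor as a sequence of independent
words. Such representations are due to Lalley (1986), Berbee (1987), and Comets
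et al.\ (2002). We need one for unbounded observations that is smooth in
$\theta$, and obtain it with auxiliary bonds in the manner of Edwards and Sokal
(1988). Exchanging two independent copies on separated regions is a device
familiar from van den Berg (1993). Lemma \ref{lem:envelope}(b) adapts a GARCH
argument of Francq and Zako\"ian (2004).

Section \ref{sec:model} gives the model and Section \ref{sec:constr} the
construction. Section \ref{sec:theory} states the main results, and Section
\ref{sec:other} varies the independence condition. Proofs are in the Appendix.

\paragraph{Basic notation.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$
for the spectral norm, and $\|\cdot\|_p$ for the $L_p$ norm. Transposition is
$\top$, and $\nabla$ is the gradient in the parameter. Constants $c,C>0$ may
change from line to line. They do not depend on $N$, $T$, the time indices, or
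the parameter values in the ball considered.

\section{Model}\label{sec:model}

We observe, for $i\le N$ and $1\le t\le T$,
\[
x_{it}=\lambda_i^\top F_t+e_{it},\qquad\text{that is,}\qquad
x_t=\Lambda F_t+e_t .
\]
Given its past $\mathcal F_{t-1}$, the factor $F_t\in\R^r$ has density
$p_\theta(\cdot\mid\psi_t)$, where
\[
\psi_{t+1}=g_\theta(\psi_t,F_t)=\delta+\Phi\psi_t+Ku_t .
\]
The vector $\theta\in\R^d$ collects all free parameters. The innovations $v_t$
below are i.i.d.

\paragraph{Time-varying locations.}
Here $\delta=0$ and $F_t=\psi_t+v_t$. With Gaussian updates,
$v_t\sim\mathcal N(0,\Sigma)$ and $u_t=v_t$. With Student's $t$ updates,
$v_t\sim t_\nu(0,\Sigma)$ and $u_t=v_t/(1+v_t^\top\Sigma^{-1}v_t/\nu)$.

\paragraph{Time-varying variances.}
Here $F_t=\operatorname{diag}(\psi_t)^{1/2}v_t$, and $v_t$ has identity
covariance. With Gaussian $v_t$, we have $u_{tj}=F_{tj}^2-\psi_{tj}$, which
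gives GARCH(1,1). With Student's $t_\nu$ innovations,
$u_{tj}=(\nu+r)F_{tj}^2/(\nu-2+\|v_t\|^2)-\psi_{tj}$.

\begin{assumption}\label{ass:F}
The following hold for all $\theta$ in a closed ball $U$ centered at $\theta_0$.
(i) The spectral radius of $\Phi$ is less than one. In the location models
$\Sigma$ is positive definite. In the variance models the entries of $\delta$,
$K$ and $\Phi-K$ are positive.
(ii) There is a stationary ergodic nonanticipative solution, with law
$P_\theta$, and $\sup_{\theta\in U}\E_\theta\|F_t\|^q<\infty$ for some $q>4$.
(iii) A convex set $\mathcal P$ contains $\psi_t$ and is mapped into itself by
every $g_\theta(\cdot,y)$. It is $\R^r$ in the location models and a subset of
$[c,\infty)^r$ in the variance models. For some $\gamma_0<1$, every product of
$k$ Jacobians $\partial_\psi g_\theta(\psi^{(j)},y^{(j)})$ with
$\psi^{(j)}\in\mathcal P$ has norm at most $C\gamma_0^k$.
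\end{assumption}

Part (iii) is uniform filter contraction, as in Assumption 7(i) of BD. With
Gaussian updates it holds on a small ball whenever $\Phi_0-K_0$ has spectral
radius less than one. Without loss of generality $q\le8$, and we put
$p=2q/(q-4)\ge4$. We shrink $U$ once, as required by Lemma \ref{lem:envelope},
and keep the name $U$.

\begin{assumption}\label{ass:L}
The loadings are nonrandom and $\max_i\|\lambda_i\|\le M_\Lambda$.
\end{assumption}

\begin{assumption}\label{ass:e}
There are constants $M$, $M_e$ and $\rho<1$ such that, for all indices and all
$T$:
\begin{enumerate}
\item[(i)] for each $i$, the process $\{e_{it}\}_{t\in\Z}$ is independent of
$\{F_t\}_{t\in\Z}$;
\item[(ii)] $\E e_{it}=0$, $\E e_{it}^2=M_{ii}\ge M^{-1}$ and
$\E e_{it}^4\le M$;
\item[(iii)] $|\E e_{it}e_{js}|\le\rho^{|t-s|}M_{ij}$, with $M_{ij}=M_{ji}$ and
$\sum_{j\ne i}M_{ij}\le M_e$;
\item[(iv)] $\E|\sum_{i\le N}(e_{is}e_{it}-\E e_{is}e_{it})|^2\le MN$;
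\item[(v)] $\E\|\sum_{s=1}^T\sum_{i\le N}F_s(e_{is}e_{it}-\E e_{is}e_{it})\|^2$
and $\E\|\sum_{s=1}^T\sum_{i\le N}F_s\lambda_i^\top e_{is}\|^2$ are at most
$MNT$.
\end{enumerate}
\end{assumption}

These are the independence and moment conditions in Assumptions 4 and 5 of BD.
Their two central limit conditions are treated in Remark \ref{rem:clt}. Their
other assumptions do not involve the idiosyncratic components.

\section{Construction}\label{sec:constr}

\paragraph{Words.}
Fix $\psi_*\in\mathcal P$, with $\psi_*=0$ in the location models. For a path
$y$ and $\vartheta\in U$, let $\psi_{t,k}(\vartheta)$ be the filter at time $t$
when it is started from $\psi_*$ at time $t-k$. Put
\[
\ell_{t,k}(\vartheta)=\log p_\vartheta(y_t\mid\psi_{t,k}(\vartheta)),\qquad
V_{t,k}=\ell_{t,k}-\ell_{t,k-1}\quad(k\ge1).
\]
Both depend only on $y_{t-k},\dots,y_t$. Lemma \ref{lem:envelope} provides
$C_0$, $\kappa\ge1$ and $\gamma<1$ such that
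\begin{equation}\label{eq:env}
\sup_{\vartheta\in U}\big(|V_{t,k}|+\|\nabla V_{t,k}\|\big)\le
\bar V_{t,k}:=C_0\gamma^k\sum_{s=t-k}^t(1+\|y_s\|)^\kappa .
\end{equation}
Thus $\ell_t=\lim_k\ell_{t,k}$ exists and is continuously differentiable almost
surely under every $P_\theta$. By contraction, $\ell_t(\theta)$ is the
conditional log-density of $F_t$ under $P_\theta$.

A \emph{bond} is a pair $(t,k)$ with $k\ge1$, and it \emph{spans} the times
$t-k,\dots,t$. Given $F\sim P_\theta$, declare the bonds open independently,
with probabilities
\[
1-\exp\{-V_{t,k}(\theta)-2\bar V_{t,k}\}.
\]
Let $\pi_{t,k}(\theta)$ be the probability of the realized state, open or
closed. The path together with its bonds is a \emph{marked path}. It has a
\emph{cut} at $t$ if no open bond spans both $t$ and $t+1$. A \emph{word}
consists of the values and the bond states between two consecutive cuts.
Densities of words refer to Lebesgue measure for the values and to counting
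measure for the length and the bond states.

\begin{prop}\label{prop:words}
Under Assumption \ref{ass:F}, the following hold uniformly over $\theta\in U$.
\begin{enumerate}
\item[(a)] Take up to three independent marked paths with parameters in $U$.
The stretch $J_t$ between consecutive common cuts that contains $t$ satisfies
$\P(|J_t|>n)\le Ce^{-cn}$.
\item[(b)] Given a cut at $0$, the subsequent words are i.i.d. Their density
$w_\theta$ is positive, and is unchanged when all values in a word change sign.
\item[(c)] For a word occupying the times $I$, and every $\vartheta\in U$,
\begin{equation}\label{eq:score}
\nabla\log w_\vartheta=\sum_{t\in I}\Big\{\nabla\ell_t(\vartheta)
+\sum_{k\ge1}\nabla\log\pi_{t,k}(\vartheta)\Big\}.
\end{equation}
Moreover,
$W_t=1+\sup_{\vartheta\in U}(\|\nabla\ell_t\|+\sum_k\|\nabla\log\pi_{t,k}\|)$
satisfies $\|W_t\|_{2p}\le C$.
\end{enumerate}
\end{prop}

\paragraph{Swaps.}
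Let $F$ and $B$ be independent marked paths with parameters $\theta$ and
$\theta'$. Their common cuts divide the pair into \emph{blocks}. A block
$(f,b)$ consists of two strings of words with the same total length and no
interior common cut. Writing $w_\theta(f)$ for the product over the words of
$f$, its density is $m(f,b)=w_\theta(f)w_{\theta'}(b)$. Let $m^*(f,b)=m(b,f)$.
Independently in each block, swap $f$ and $b$ with probability
\begin{equation}\label{eq:swap}
\big(1-m^*(f,b)/m(f,b)\big)_+ .
\end{equation}
Call the resulting pair $(F',B')$, and let $S$ be the set of times in swapped
blocks. Clearly $F+B=F'+B'$.

\paragraph{The panel.}
Let $\Xi$ consist of $S$ and the values of $F$ and $F'$. Given $\Xi$, draw
$B_1,\dots,B_N$ independently from the conditional law of the values of $B$.
With i.i.d.\ standard normal $\xi_{it}$, independent of everything else, set
\begin{equation}\label{eq:panel}
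e_{it}=\lambda_i^\top B_{it}+\xi_{it},\qquad
e'_{it}=\lambda_i^\top(B_{it}+F_t-F'_t)+\xi_{it}.
\end{equation}

\section{Minimax theory}\label{sec:theory}

\subsection{Observational equivalence}

\begin{theorem}\label{thm:equiv}
Under Assumptions \ref{ass:F} and \ref{ass:L}, there are $C$, $M_0$ and
$\rho_0<1$ with the following property. For every $N$ and all
$\theta,\theta'\in U$ with $\eps=\|\theta-\theta'\|\le1/N$, the processes of
Section \ref{sec:constr} are jointly stationary, and:
\begin{enumerate}
\item[(a)] $F\sim P_\theta$, $F'\sim P_{\theta'}$, and
$\Lambda F_t+e_t=\Lambda F'_t+e'_t$ for all $t\in\Z$.
\item[(b)] Both $(F,e)$ and $(F',e')$ satisfy Assumption \ref{ass:e} with
$M=M_0$, $\rho=\rho_0$ and $M_e=CN\eps$.
\item[(c)] There are mutually independent series $e^\circ_1,\dots,e^\circ_N$,
jointly independent of $(F,F')$, with $\P(e_{it}\ne e^\circ_{it})\le C\eps$.
The same is true for $e'$.
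\end{enumerate}
\end{theorem}

Both representations are correctly specified, innovation law included. By part
(c), each differs from an exact factor model in an expected fraction $O(1/N)$
of its entries.

\begin{remark}\label{rem:clt}
The construction also satisfies the central limit condition for
$T^{-1/2}\sum_tF_te_{it}$ in Assumption 5(iv) of BD. Their Assumption 4(iii) is
a cross-sectional limit in a fixed infinite panel. If
$n^{-1}\sum_{i\le n}\lambda_i\lambda_i^\top$ converges, it holds once each
representation is continued with $e_{it}=\xi_{it}$ for $i>N$. It also holds
along the sequence of constructed panels when $N\eps\to0$, which still excludes
every rate $o(1/N)$. These claims are checked after the proof of the theorem.
\end{remark}

\subsection{Lower bound for the score-driven parameters}

For a ball $U_0\subset U$ centered at $\theta_0$, let $\mathcal C(U_0)$ be the
class of laws of $(F,e)$ such that $F\sim P_\theta$ for some $\theta\in U_0$
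and Assumption \ref{ass:e} holds with given constants $M,M_e,\rho$.

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{ass:F} and \ref{ass:L} hold, and let $M\ge M_0$,
$\rho\in[\rho_0,1)$ and $M_e>0$. For every $U_0$ there is $c>0$ such that, for
all $N$, $T$ and unit vectors $a\in\R^d$,
\[
\inf_{\widehat\theta}\ \sup_{\mathcal C(U_0)}\
\P\Big(|a^\top(\widehat\theta-\theta)|\ge c\,(N^{-1}+T^{-1/2})\Big)\ge\frac14 .
\]
The infimum is over all estimators based on $x_1,\dots,x_T$ and $\Lambda$.
\end{theorem}

The total cross-covariance $M_e$ may be arbitrarily small. The bound is not due
to rotational indeterminacy: the loadings are known, and it applies to
$\operatorname{tr}\Phi$, $\operatorname{tr}K$ and $\nu$, which the alignment
mappings of BD leave unchanged.

\subsection{Attainability}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:F} and \ref{ass:L} hold, let
$\Lambda^\top\Lambda=NI_r$, and suppose that
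$\mathcal I=\E_{\theta_0}[\nabla\ell_t(\theta_0)\nabla\ell_t(\theta_0)^\top]$
is positive definite. There are a ball $U_0$ and an estimator $\widehat\theta$
such that, as $N,T\to\infty$,
\[
\|\widehat\theta-\theta\|=O_\P(N^{-1}+T^{-1/2})\quad
\text{uniformly over }\mathcal C(U_0).
\]
The estimator uses $\Lambda$ if $r>1$. It does not use $\Lambda$ if $r=1$.
\end{theorem}

The estimator matches $d$ values of the characteristic function of consecutive
estimated factors. Under the conditions of Theorems \ref{thm:lower} and
\ref{thm:upper}, the local minimax rate is therefore $N^{-1}+T^{-1/2}$, and
uniform root-$T$ estimation is possible if and only if $T=O(N^2)$.

\section{Stronger and weaker independence conditions}\label{sec:other}

\emph{Joint independence} means that the whole array $\{e_{it}\}_{i,t}$ is
independent of $F$. Parts (a) and (b) below are elementary. They show why the
Gaussian location model is easy, and why Theorem \ref{thm:equiv} cannot be
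strengthened to joint independence for all four models.

\begin{prop}\label{prop:other}
Let Assumptions \ref{ass:F} and \ref{ass:L} hold.
\begin{enumerate}
\item[(a)] In the Gaussian location model, any $\theta,\theta'\in U$ with
$\eps=\|\theta-\theta'\|\le1/N$ admit panels with the same law that satisfy
joint independence and Assumption \ref{ass:e}, with fixed $M,\rho$ and
$M_e=CN\eps$.
\item[(b)] In the Student's $t$ location model with $r=1$, $K_0\ne0$ and
$\|\Lambda\|^2=N$, let $\theta'$ be $\theta_0$ with $\Sigma_0$ replaced by
$b^2\Sigma_0$, where $1<b\le2$. For fixed constants in Assumption \ref{ass:e}
there is $N_0$, not depending on $b$, such that for $N\ge N_0$ no two panels
with these parameters that satisfy Assumption \ref{ass:e} and joint
independence have the same law.
\item[(c)] In the Gaussian variance model with $r=1$, suppose that
$\E(\Phi_0-K_0+K_0v_t^2)^4<1$. Replace Assumption \ref{ass:e}(i) by
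$\E F_se_{it}=0$ for all $s,t,i$. For $0<\eps\le cN^{-1/2}$ there is $\theta'$
with $K'=K_0+\eps$ and $\|\theta'-\theta_0\|\le C\eps$ such that $\theta_0$ and
$\theta'$ admit identical panels, with fixed $M,\rho$ and $M_e=CN\eps^2$.
\end{enumerate}
\end{prop}

By part (c), the independence assumption behind the rate $N^{-1}+T^{-1/2}$
cannot be weakened to uncorrelatedness. We do not know the minimax rate for the
variance models under joint independence. Our proofs use sign symmetry, so they
do not cover leverage effects.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, A., S. Negahban, and M. J. Wainwright (2012). Noisy matrix
decomposition via convex relaxation: optimal rates in high dimensions.
\emph{Ann. Statist.} 40, 1171--1197.

Bai, J. (2003). Inferential theory for factor models of large dimensions.
\emph{Econometrica} 71, 135--171.

Bai, J. and S. Ng (2006). Confidence intervals for diffusion index forecasts
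and inference for factor-augmented regressions. \emph{Econometrica} 74,
1133--1150.

Barigozzi, M. and E. D'Innocenzo (2026). High-dimensional approximate factor
models with score-driven dynamics: estimation and inference. arXiv:2611.20030.

Berbee, H. (1987). Chains with infinite connections: uniqueness and Markov
representation. \emph{Probab. Theory Related Fields} 76, 243--253.

Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and
mean-variance analysis on large asset markets. \emph{Econometrica} 51,
1281--1304.

Comets, F., R. Fern\'andez, and P. A. Ferrari (2002). Processes with long
memory: regenerative construction and perfect simulation. \emph{Ann. Appl.
Probab.} 12, 921--943.

Edwards, R. G. and A. D. Sokal (1988). Generalization of the
Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm.
\emph{Phys. Rev. D} 38, 2009--2012.

Evdokimov, K. S. and A. Zeleneev (2025). Simple estimation of semiparametric
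models with measurement errors. cemmap working paper CWP02/25.

Francq, C. and J.-M. Zako\"ian (2004). Maximum likelihood estimation of pure
GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.

Gon\c calves, S. and B. Perron (2014). Bootstrapping factor-augmented
regression models. \emph{J. Econometrics} 182, 156--173.

Gon\c calves, S. and B. Perron (2020). Bootstrapping factor models with cross
sectional dependence. \emph{J. Econometrics} 218, 476--495.

Jiang, P., Y. Uematsu, and T. Yamagata (2025). Bias correction in
factor-augmented regression models with weak factors. arXiv:2509.02066.

Lalley, S. P. (1986). Regenerative representation for one-dimensional Gibbs
states. \emph{Ann. Probab.} 14, 1262--1271.

Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with
application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math.
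Phys.} 152, 161--166.

Zhu, Y. (2019). How well can we learn large factor models without assuming
strong factors? arXiv:1910.10382.
\par}

\appendix
\section{Proofs}

We repeatedly use a standard renewal formula. Suppose that a stationary process
is divided into finite pieces and that, given a division point at $0$, the
subsequent pieces are i.i.d.\ with density $f$ and mean length $\bar n$.
Decompose according to the last division point at or before $0$. The pieces
$\omega_1,\dots,\omega_j$ that meet $[1,l]$, together with the position of time
$1$ in $\omega_1$, then have density
\begin{equation}\label{eq:renewal}
\bar n^{-1}f(\omega_1)\cdots f(\omega_j).
\end{equation}
In particular, $f$ determines the law of the process.

\subsubsection*{Proof of Proposition \ref{prop:words}}

$(a)$ Let $\G_t$ be generated by the values up to time $t$ and the bonds
$(s,k)$ with $s\le t$, in all the paths. Put $\varrho=\gamma^{1/(2\kappa)}$ and
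$H_t=\sum_{j\ge0}\varrho^j(1+\|F_{t-j}\|)$. Let $L_t$ be the sum over the paths
of $H_t+A\|\psi_{t+1}\|_*$, with the norm of Lemma \ref{lem:envelope}(c). For
$A$ large, that lemma and \eqref{eq:env} give, for some $\zeta<1$,
\begin{equation}\label{eq:drift}
\E[L_{t+1}\mid\G_t]\le\zeta L_t+C,\qquad \E L_t\le C,\qquad
\bar V_{t,k}^{1/\kappa}\le C\varrho^kL_t .
\end{equation}
Choose $L$ and $\zeta_1<1$ with $\zeta x+C\le\zeta_1x$ for $x>L$. Since
$L_t\ge1$, for any finite stopping time $\sigma$,
\begin{equation}\label{eq:return}
\P(L_s>L\text{ for all }\sigma\le s\le\sigma+n\mid\G_\sigma)
\le\zeta_1^nL_\sigma .
\end{equation}

Start an \emph{attempt} at a stopping time $\tau$ with $L_\tau\le L$. It fails
at the first time $\tau+j$, $j\ge1$, at which a bond $(\tau+j,k)$ with $k\ge j$
is open in some path. If it never fails, $\tau$ is a common cut. By
\eqref{eq:drift}, $\E[L_{\tau+j}\mid\G_\tau]\le C$ for all $j$. A bond is open
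with conditional probability at most $\min(1,3\bar V)\le(3\bar V)^{1/\kappa}$.
Hence
\[
\P(\text{failure at }\tau+j\mid\G_\tau)\le C\varrho^j .
\]
Let $Q$ be the sum of $\bar V_{\tau+j,k}$ over $k\ge j\ge1$ and over the paths.
Then $\E[Q^{1/\kappa}\mid\G_\tau]\le C$, and Markov's inequality gives
\[
\P(\text{no failure}\mid\G_\tau)\ge\E[e^{-3Q}\mid\G_\tau]\ge c_1>0 .
\]

After a failure at $\tau+j$, start the next attempt at the first time
$\tau'\ge\tau+j$ with $L_{\tau'}\le L$. By \eqref{eq:return},
\[
\P(\text{failure},\ \tau'-\tau>2n\mid\G_\tau)\le C\varrho^n+Cn\zeta_1^n .
\]
So $\E[e^{s(\tau'-\tau)}\one\{\text{failure}\}\mid\G_\tau]\le1-c_1/2$ for a
small fixed $s>0$. The first $t\ge0$ with $L_t\le L$ has an exponential tail,
again by \eqref{eq:return}. Summing a geometric series over the attempts, the
first common cut at or after $0$ has a bounded exponential moment.
Stationarity gives (a).

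\noindent$(b)$ Consider one path. Given $\G_0$, the values $y_1,\dots,y_l$ and
the states of the bonds ending in $[1,l]$, of which finitely many are open,
have density
\[
\prod_{t=1}^l\Big\{e^{\ell_{t,0}}\prod_{k\ge1}e^{V_{t,k}}\pi_{t,k}\Big\}.
\]
A closed bond contributes $e^{V_{t,k}}\pi_{t,k}=e^{-2\bar V_{t,k}}$. This does
not involve $\theta$, and it is a product of even functions of single values
$y_s$, each at most one. If all bonds spanning $\{0,1\}$ are closed, the
density therefore splits into a function of the past and a function of the
future. Letting $l\to\infty$, dominated convergence gives
\[
\P(\text{cut at }0,\ \text{future}\in\mathcal A\mid\G_0)
=Z\,\mu_\theta(\mathcal A).
\]
Here $Z$ collects the single-value factors of those bonds at times $s\le0$. The
measure $\mu_\theta$ is the law of the marked path started from $\psi_*$ at
time $1$, weighted by their factors at times $s\ge1$.

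If the bonds spanning $\{n,n+1\}$ are closed as well, the density splits in
three. Among the bonds required to be closed, those containing a time $s\le0$
span $\{0,1\}$, and those containing a time $s>n$ span $\{n,n+1\}$. The two
outer factors are thus the same as before:
\[
\P(\text{cut at }0,\ \text{first word}\in d\omega,\
\text{rest}\in\mathcal A\mid\G_0)
=Z\,w_\theta(\omega)\,d\omega\,\mu_\theta(\mathcal A),
\]
where, for a word of length $n$,
\begin{equation}\label{eq:w}
w_\theta(\omega)=\chi(y_1,\dots,y_n)\prod_{t=1}^n
\Big\{e^{\ell_{t,0}}\prod_{k=1}^{t-1}e^{V_{t,k}}\pi_{t,k}\Big\}
\end{equation}
and $\chi$ is positive, even and free of $\theta$. The first word is finite by
(a). So, given a cut at $0$, it has density $w_\theta$ and is independent of
the rest, which has the same law as the whole future. This proves that the
words are i.i.d. Finally, each $\ell_{t,k}$ is unchanged under $y\mapsto-y$,
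because the filter is odd in the location models and even in the variance
models.

\noindent$(c)$ Differentiate the logarithm of \eqref{eq:w}. A bond that ends in
$I$ and starts before $I$ is closed, so $\nabla V+\nabla\log\pi=0$ for it.
Adding these zeros gives \eqref{eq:score}. Since $V+2\bar V\ge\bar V$, we have
$\|\nabla\log\pi\|\le\bar V/(e^{\bar V}-1)\le1$ for an open bond, and
$\|\nabla\log\pi\|\le\bar V$ for a closed one. Therefore
\[
\E\Big[\sup_\vartheta\|\nabla\log\pi_{t,k}\|^{2p}\Bigm|F\Big]
\le\min(1,3\bar V_{t,k})+\bar V_{t,k}^{2p}e^{-\bar V_{t,k}}
\le C\bar V_{t,k}^{1/\kappa}.
\]
The right side has mean at most $C\varrho^k$. Minkowski's inequality and Lemma
\ref{lem:envelope}(b) finish the proof.\qed

\subsubsection*{Proof of Theorem \ref{thm:equiv}}

\noindent\textbf{The swaps interchange the laws.}
Given a common cut at $0$, the blocks of $(F,B)$ are i.i.d.\ with density $m$.
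Swapping preserves the common cuts. An output block equals $(f,b)$ without a
swap with density $\min(m,m^*)(f,b)$, and after a swap with density
\[
(m-m^*)_+(b,f)=(m^*-m)_+(f,b).
\]
The sum is $m^*(f,b)=w_{\theta'}(f)w_\theta(b)$. By \eqref{eq:renewal}, $F'$
and $B'$ are independent, with laws $P_{\theta'}$ and $P_\theta$. With
\eqref{eq:panel}, this proves (a). Every step of the construction commutes with
time shifts, which gives joint stationarity.

The same calculation shows that $(F',B',S)$ has the law that $(F,B,S)$ would
have if $\theta$ and $\theta'$ were interchanged. Given $\Xi$, the processes
$B_i+F-F'$ are independent copies of $B'$. It therefore suffices to prove (b)
and (c) for $(F,e)$. Each $(F,B_i)$ has the law of $(F,B)$, so Assumption
\ref{ass:e}(i)--(ii) holds.

\medskip\noindent\textbf{The swaps are rare.}
Take a third independent marked path $\widetilde B$ with parameter $\theta'$.
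Apply \eqref{eq:swap} to $(F,\widetilde B)$, with new randomization, to obtain
a set $\widetilde S$. Let $J_t$ refer to the common cuts of all three paths.
Let $D$ be the union of the stretches $J_t$ that meet $S\cup\widetilde S$, and
put
\[
\Omega_t=\sum_{s\in J_t}\{W_s(F)+W_s(B)+W_s(\widetilde B)\}\ \ge|J_t| .
\]
By Proposition \ref{prop:words} and H\"older's inequality,
\begin{equation}\label{eq:Omega}
\|\Omega_t\|_p\le C\sum_{s\in\Z}\P(s\in J_t)^{1/(2p)}\le C .
\end{equation}
By \eqref{eq:score}, a word occupying $I$ satisfies
$|\log(w_\theta/w_{\theta'})|\le\eps\sum_{s\in I}W_s$. Since
$(1-x)_+\le|\log x|$, a union bound over the blocks inside $J_t$ gives
\begin{equation}\label{eq:rare}
\P(t\in D\mid\text{the three marked paths})\le2\eps\,\Omega_t .
\end{equation}

\medskip\noindent\textbf{Comparison with independent series.}
Let $B^\circ$ equal $B$ outside $D$ and $\widetilde B$ on $D$. Given a common
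cut of the three paths, the subsequent stretches of
$(F,B,S,\widetilde B,\widetilde S)$ are i.i.d. Their law is invariant under
$(B,S)\leftrightarrow(\widetilde B,\widetilde S)$, and so is the event that a
stretch lies outside $D$. By \eqref{eq:renewal}, exchanging $B$ and
$\widetilde B$ on all stretches outside $D$ preserves the joint law.

This exchange leaves $\Xi$ unchanged and turns $\widetilde B$ into $B^\circ$.
Hence $(\Xi,B^\circ)$ has the law of $(\Xi,\widetilde B)$. In other words,
$B^\circ\sim P_{\theta'}$ is independent of $\Xi$.

Realize $(B_i,B_i^\circ)$, $i\le N$, as conditionally independent copies of
$(B,B^\circ)$ given $\Xi$, and set
$e_{it}^\circ=\lambda_i^\top B_{it}^\circ+\xi_{it}$. These series are mutually
independent and independent of $\Xi$. Also
$\P(e_{it}\ne e_{it}^\circ)\le\P(t\in D)\le C\eps$, which proves (c).
Expectations that involve a single $i$ can be computed with
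$(B_i,B_i^\circ)=(B,B^\circ)$, and we do so below.

\medskip\noindent\textbf{Covariances.}
In any one of the three paths, change the sign of the word that contains a
given time. By Proposition \ref{prop:words}(b), this changes neither the word
densities nor the probabilities \eqref{eq:swap}. It thus preserves the joint
law, with $S$ and $\widetilde S$ held fixed.

If $t\notin S$, changing the sign of the word of $B$ at $t$ does not change
$\Xi$. If $t\in S$, then $B_t=F'_t$ is a function of $\Xi$. So
$\E[B_t\mid\Xi]=B_t\one\{t\in S\}$. For $i\ne j$, it follows that
\[
\E B_{it}B_{js}^\top=\E\big[B_tB_s^\top\one\{s,t\in S\}\big]
=\E\big[B_tB_s^\top\one\{s,t\in S,\ s\in J_t\}\big],
\]
where the second equality is another sign change. By \eqref{eq:rare},
\eqref{eq:Omega} and H\"older's inequality, for some $\rho_1<1$,
\[
\|\E B_{it}B_{js}^\top\|
\le2\eps\,\|B_t\|_4^2\,\|\Omega_t\|_4\,\P(s\in J_t)^{1/4}
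\le C\eps\rho_1^{|t-s|}.
\]
We may therefore take $M_{ij}=C\eps$ for $i\ne j$. Sign changes also give
\begin{equation}\label{eq:acov}
\|\E F_tF_s^\top\|+\|\E B_tB_s^\top\|\le C\rho_1^{|t-s|}.
\end{equation}
Because of $\xi_{it}$, the autocorrelation of $e_i$ at lag $k\ge1$ is at most
$\min(1-c,C\rho_1^k)$ in absolute value. This is at most $\rho_0^k$ for some
$\rho_0\in[\rho_1,1)$, and Assumption \ref{ass:e}(iii) follows.

\medskip\noindent\textbf{Higher moments.}
Let $X_i$ be a function of $(F,e_i)$ with $\E[X_i\mid F]=0$, and let
$X_i^\circ$ be the same function of $(F,e_i^\circ)$. Then
$\E[X_i^\circ\mid\Xi]=0$, so $\E[X_i\mid\Xi]=\E[X_i-X_i^\circ\mid\Xi]$. The
$X_i$ are independent given $\Xi$, and thus
\begin{equation}\label{eq:sum}
\E\Big\|\sum_iX_i\Big\|^2
\le\sum_i\E\|X_i\|^2+N\sum_i\E\|X_i-X_i^\circ\|^2 .
\end{equation}

Fix $i$ and $t$. Let $h_s$ be either $e_{is}$ or
$e_{is}e_{it}-\E e_{is}e_{it}$, and let $d_s=h_s-h_s^\circ$. With
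$A_s=1+\|B_s\|+\|\widetilde B_s\|+|\xi_{is}|$, we have
$|d_s|\le CA_sA_t(\one\{s\in D\}+\one\{t\in D\})$. By \eqref{eq:rare},
\begin{equation}\label{eq:d}
\E\big[|J_s|(1+\|F_s\|^2)d_s^2\big]
\le C\eps\,\E\big[\Omega_s(\Omega_s+\Omega_t)(1+\|F_s\|^2)A_s^2A_t^2\big]
\le C\eps .
\end{equation}
For the last step, $F$ is independent of $(A_s,A_t)$, so
$(1+\|F_s\|^2)A_s^2A_t^2$ is bounded in $L_{q/4}$. The conjugate exponent is
$p/2$, and \eqref{eq:Omega} applies.

Taking $X_i=h_s$ bounds \eqref{eq:sum} by $CN+CN^2\eps\le CN$. This gives
Assumption \ref{ass:e}(iv). Next take $X_i=\sum_{s=1}^TF_sh_s$. Independence of
$F$ and $e_i$, with \eqref{eq:acov}, gives $\E\|X_i\|^2\le CT$. Changing the
sign of a word of $F$ affects no $d_s$, so
\[
\E\|X_i-X_i^\circ\|^2
=\sum_{s,s'}\E\big[F_s^\top F_{s'}d_sd_{s'}\one\{s'\in J_s\}\big]
\le\sum_s\E\big[|J_s|\|F_s\|^2d_s^2\big]\le CT\eps .
\]
Now \eqref{eq:sum} is at most $CNT$, also when $X_i$ is multiplied by
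$\lambda_i^\top$. This gives Assumption \ref{ass:e}(v).\qed

\medskip\noindent\emph{Verification of Remark \ref{rem:clt}.}
The sums of $F_te_{it}$ over successive blocks of $(F,B)$ are i.i.d., centered
and square integrable. The central limit theorem for regenerative processes
applies, with variance
$\sum_k\E[F_0F_k^\top e_{i0}e_{ik}\one\{0,k\text{ in one block}\}]$. A sign
change removes the indicator. Independence then gives
$\sum_k\E[F_0F_k^\top]\E[e_{i0}e_{ik}]$, as BD require. In the continued panel,
the first $N$ series do not affect a cross-sectional limit. Along the sequence
of panels, \eqref{eq:d} gives
$\E\|N^{-1/2}\sum_i\lambda_i(e_{it}-e_{it}^\circ)\|^2\le CN\eps$, and
Lyapunov's theorem applies to $e^\circ$.

\subsubsection*{Proof of Theorem \ref{thm:lower}}

Let $\theta=\theta_0$ and $\theta'=\theta_0+\eps a$, where
$\eps=c_0\max(N^{-1},T^{-1/2})$ and $c_0$ is small. It suffices to find members
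of $\mathcal C(U_0)$ with these parameters whose observations are within total
variation distance $1/2$. The events $|a^\top(\widehat\theta-\theta)|<\eps/2$
and $|a^\top(\widehat\theta-\theta')|<\eps/2$ are disjoint, so one of the two
error probabilities is then at least $1/4$.

If $N\le\sqrt T$, Theorem \ref{thm:equiv} gives distance zero, provided
$c_0\le1$ and $Cc_0\le M_e$.

If $N>\sqrt T$, take $e=\xi$, which is admissible after enlarging $M_0$ if
necessary. It is then enough to compare the laws of $F_1,\dots,F_T$. These
values are determined by the word containing time $1$, its position, and the
next $T$ words. Write $n(\omega)$ for the length of a word and
$R=|\log(w_\theta/w_{\theta'})|$. The mean length satisfies
$1\le\bar n_\theta\le\E|J_1|\le C$. By \eqref{eq:renewal}, \eqref{eq:score} and
\eqref{eq:Omega},
\[
\int n\,R^j\,(w_\theta+w_{\theta'})\le C\eps^j,\qquad j=1,2 .
\]
For $x,y>0$ we have $|x-y|\le(x+y)|\log(x/y)|$ and
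$(\sqrt x-\sqrt y)^2\le(x+y)\log^2(x/y)$. The first word and its position have
density $w_\theta/\bar n_\theta$, so their two laws are within total variation
$C\eps$. Each later word contributes at most $C\eps^2$ to the squared Hellinger
distance. The total variation distance is thus at most
$C\eps+C\eps\sqrt T\le1/2$.\qed

\subsubsection*{Proof of Theorem \ref{thm:upper}}

Take $l$, $z_1,\dots,z_d$, $\varphi$ and $U_0$ from Lemma \ref{lem:rank}. Put
$P=\Lambda/\sqrt N$. Let $\widehat P=P$ if $r>1$. If $r=1$, let $\widehat P$ be
the leading unit eigenvector of $\sum_tx_tx_t^\top$. Define
\[
\widehat F_t=\frac{\widehat P^\top x_t}{\sqrt N},\qquad
\widehat\varphi_j=\frac1{T-l+1}\sum_{t=1}^{T-l+1}
\cos(z_j^\top\widehat F_{t:t+l-1}),
\]
where $\widehat F_{t:t+l-1}$ stacks $l$ consecutive values. Let
$\widehat\theta$ minimize $\|\widehat\varphi-\varphi(\vartheta)\|$ over $U_0$.
Then $\|\widehat\theta-\theta\|\le C\|\widehat\varphi-\varphi(\theta)\|$. All
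bounds below are uniform over the class.

\medskip\noindent\textbf{Sampling error.}
Let $h_t$ be a fixed bounded function of $F_{t:t+l-1}$, and let $\tilde h_t$ be
computed from an independent marked path with the same parameter. Then
\[
\operatorname{Cov}(h_s,h_t)=\tfrac12\E[(h_s-\tilde h_s)(h_t-\tilde h_t)].
\]
If a common cut separates the two windows, exchange the paths after the first
such cut. This preserves the law and changes the sign of the product. By
Proposition \ref{prop:words}(a), the covariance decays geometrically. Sample
means of $h_t$ therefore have error $O_\P(T^{-1/2})$.

\medskip\noindent\textbf{Loadings.}
Let $a_t$ be functions of the factor path with $\E\|a_t\|^2\le C$. Using only
Assumption \ref{ass:e}(i)--(iii),
\begin{equation}\label{eq:lin}
\E\Big\|\frac1{T\sqrt N}\sum_te_ta_t^\top\Big\|^2
=\frac1{T^2N}\sum_i\sum_{s,t}\E[e_{is}e_{it}]\,\E[a_s^\top a_t]\le\frac CT .
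\end{equation}
The $T\times T$ matrix $(e_s^\top e_t)$ has a mean of spectral norm $O(N)$. By
Assumption \ref{ass:e}(iv), it deviates from its mean by $O_\P(T\sqrt N)$ in
Frobenius norm. For $r=1$, this and \eqref{eq:lin} give
\[
\Big\|\frac1{NT}\sum_tx_tx_t^\top-\Big(\frac1T\sum_tF_t^2\Big)PP^\top
\Big\|_{\rm op}=O_\P(N^{-1/2}+T^{-1/2}).
\]
Since $F_t^2\ge2(1-\cos F_t)$, the previous step shows that
$T^{-1}\sum_tF_t^2$ is bounded away from zero with probability tending to one.
The sign of $\widehat P$ does not affect $\widehat\varphi$, so take
$\widehat P^\top P\ge0$. By the Davis--Kahan theorem, $\Delta=\widehat P-P$ is
$O_\P(N^{-1/2}+T^{-1/2})$. Moreover
$\|\widehat P^\top P-I_r\|=\|\Delta\|^2/2$. For $r>1$ both statements are
trivial.

\medskip\noindent\textbf{Factors.}
We have
$\widehat F_t-F_t=(\widehat P^\top P-I_r)F_t+\widehat P^\top e_t/\sqrt N$, and
\[
\frac1{NT}\sum_t\|\widehat P^\top e_t\|^2
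\le\frac2{NT}\sum_t\|P^\top e_t\|^2+\frac{2\|\Delta\|^2}{NT}\sum_t\|e_t\|^2
=O_\P(N^{-1}+T^{-1}).
\]
Expand the cosines in $\widehat\varphi_j$ around the true factors. The
quadratic remainder and the linear term in $(\widehat P^\top P-I_r)F_t$ are
$O_\P(N^{-1}+T^{-1})$. The other linear term is
$\operatorname{tr}\{\widehat P^\top(T\sqrt N)^{-1}\sum_te_ta_t^\top\}$ for
bounded functions $a_t$ of the factor path. It is $O_\P(T^{-1/2})$ by
\eqref{eq:lin}. Adding the sampling error completes the proof.\qed

\subsubsection*{Proof of Proposition \ref{prop:other}}

$(a)$ The factor is Gaussian, with
$F_t=v_t+\sum_{j\ge0}\Phi^jKv_{t-1-j}$. Its autocovariances satisfy
$\|\Gamma_{\theta'}(k)-\Gamma_\theta(k)\|\le C\eps\rho_1^{|k|}$ for some
$\rho_1<1$. For $A$ large, the sequence
$\Gamma_{\theta'}(k)-\Gamma_\theta(k)+A\eps I_r\one\{k=0\}$ has a nonnegative
definite Fourier transform. It is thus the autocovariance of a Gaussian process
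$\eta$. Let $\eta'$ be Gaussian white noise with covariance $A\eps I_r$, and
take all processes independent. Then $F+\eta$ and $F'+\eta'$ have the same law.

Set $e_t=\Lambda\eta_t+\xi_t$ and $e'_t=\Lambda\eta'_t+\xi_t$. Assumption
\ref{ass:e}(i)--(iii) holds with $M_{ij}=C\eps$ for $i\ne j$. Isserlis' formula
bounds the left side of (iv) by $2\sum_{i,j}M_{ij}^2\le CN$. Part (v) follows
from (iii), (iv), joint independence and \eqref{eq:acov}.

\noindent$(b)$ The variable $u_t=v_t/(1+v_t^2/(\nu\Sigma))$ is symmetric. Its
density is bounded near zero and unbounded near its maximal value. Suppose that
its characteristic function $\phi$ were nonnegative. Boundedness near zero
would bound $\int\phi(s)e^{-hs^2}ds$ as $h\downarrow0$. Then $\phi$ would be
integrable and the density bounded, a contradiction. So $\phi$ has a real zero.

As $F_t=v_t+\sum_{j\ge0}\Phi_0^jK_0u_{t-1-j}$, the characteristic function of
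$F_t$ has a smallest positive zero $s_0$. Under $\theta'$ the factor has the
law of $bF$, and that zero is $s_0/b$. Now $\Lambda^\top x_t/N=F_t+\bar e_t$,
where $\bar e_t$ is independent of $F_t$, centered, and has variance at most
$C/N$. For $N$ large, its characteristic function has no zero in $[0,s_0]$. The
smallest positive zero for $\Lambda^\top x_t/N$ is then $s_0$ under $\theta_0$
and $s_0/b$ under $\theta'$.

\noindent$(c)$ Let $\beta=\Phi_0-K_0$ and
$\sigma_t^2=\delta_0\sum_{j\ge0}\prod_{k=1}^j(\beta+K_0v_{t-k}^2)$. Define
$\tilde\sigma_t^2$ in the same way with $K_0+\eps$ and the same $\beta$. Put
\[
b=\frac{\E\sigma_t^2}{\E\sigma_t\tilde\sigma_t},\qquad F_t=\sigma_tv_t,\qquad
F'_t=b\tilde\sigma_tv_t,\qquad \eta_t=F'_t-F_t .
\]
Then $F'$ has parameters $(b^2\delta_0,\Phi_0+\eps,K_0+\eps)$. The process
$\eta$ is a martingale difference, and the choice of $b$ gives $\E F_s\eta_t=0$
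for all $s,t$. With $e_t=\Lambda\eta_t+\xi_t$ and $e'_t=\xi_t$, the panels
coincide.

For some $p'>4$, some $\rho_1<1$ and small $\eps$, the $j$th terms of
$\sigma_t^2$ and of $\tilde\sigma_t^2-\sigma_t^2$ have $L_{p'}$ norms at most
$C\rho_1^j$ and $C\eps\rho_1^j$. Hence $b=1+O(\eps)$ and
$\|\eta_t\|_4\le C\eps$. Also
\[
F_t\eta_t=v_t^2\Big\{(b-1)\sigma_t^2
+b\,\frac{\sigma_t}{\sigma_t+\tilde\sigma_t}
(\tilde\sigma_t^2-\sigma_t^2)\Big\}.
\]
The ratio is bounded and Lipschitz in
$(\sigma_t^2,\tilde\sigma_t^2)\in[\delta_0,\infty)^2$. By H\"older's
inequality, truncating both series at $j\le k$ changes $F_t\eta_t$ by at most
$C\eps\rho_2^k$ in $L_4$, for some $\rho_2<1$. Thus $F_t\eta_t$ is a sum over
$k\ge0$ of centered $k$-dependent sequences with $L_4$ norms at most
$C\eps\rho_2^k$. It follows that
$\|\sum_{t=1}^TF_t\eta_t\|_4\le C\eps\sqrt T$.

Assumption \ref{ass:e}(ii)--(iii) holds with $M_{ij}=C\eps^2$ for $i\ne j$. In
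the three sums of (iv) and (v), the terms without $\xi$ have $L_2$ norms at
most $CN\eps^2$, $CN\eps^2\sqrt T$ and $CN\eps\sqrt T$. The terms with $\xi$
are uncorrelated across $i$, and for each $i$ their second moments are at most
$C$, $CT$ and $CT$. Since $N\eps^2\le C$, the required bounds follow.\qed

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:envelope}
Under Assumption \ref{ass:F}, after shrinking $U$ if necessary:
(a) the bound \eqref{eq:env} holds;
(b) $\sup_{\theta\in U}\E_\theta\sup_{\vartheta\in U}
\|\nabla\ell_t(\vartheta)\|^{2p}<\infty$;
(c) for some norm $\|\cdot\|_*$, some $\zeta_0<1$ and all $\theta\in U$,
\[
\E_\theta[\|\psi_{t+1}\|_*\mid\mathcal F_{t-1}]\le\zeta_0\|\psi_t\|_*+C,\qquad
\E_\theta[\|F_t\|\mid\mathcal F_{t-1}]\le C(1+\|\psi_t\|_*).
\]
\end{lemma}

\begin{proof}
$(a)$ Let $Y=1+\max_{t-k\le s\le t}\|y_s\|$. The filters started at $t-k$ and
at $t-k+1$ differ at time $t-k+1$ by
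$\|g_\vartheta(\psi_*,y_{t-k})-\psi_*\|\le CY^2$. By contraction, they differ
$j$ steps later by at most $C\gamma_0^jY^2$. Telescoping over the starting time
shows that both are bounded by $CY^2$.

On $\mathcal P\times U$, the first two derivatives of $g$ and $\log p$ in
$(\psi,\vartheta)$ are bounded by a polynomial in $\|\psi\|$ and $\|y\|$. The
gradient of each filter solves
$\dot\psi_{s+1}=\partial_\psi g\,\dot\psi_s+\partial_\vartheta g$, so it is
bounded by a polynomial in $Y$. The difference of the two gradients solves the
same contracting recursion. Its initial value is bounded by a polynomial in
$Y$, and its forcing term after $j$ steps by $\gamma_0^j$ times such a
polynomial. At time $t$ it is therefore at most $(k+1)\gamma_0^k$ times a
polynomial in $Y$. The mean value theorem gives \eqref{eq:env} for any
$\gamma\in(\gamma_0,1)$.

\noindent$(b)$ With Student's $t$ updates, $g$, $\partial_\vartheta g$ and
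$\partial_\psi\log p$ are bounded uniformly in $y$ on bounded subsets of
$\mathcal P$. The argument for (a) then bounds the filters and their gradients
by a constant. Hence $\|\nabla\ell_t\|\le C\log(2+\|F_t\|)$. In the Gaussian
location model,
$\|\nabla\ell_t\|\le C(1+\sum_{j\ge0}\gamma^j\|F_{t-j}\|)^2$ and $F$ is
Gaussian.

In the Gaussian variance model, $\psi_t(\vartheta)=\sum_{j\ge0}c_j(\vartheta)$,
where $c_j=(\Phi-K)^j(\delta+KF_{t-1-j}^2)$ and the square is taken entrywise.
Each coordinate $c_{ji}$ is a polynomial of degree $j+1$, with nonnegative
coefficients, in the positive entries of $\delta$, $K$ and $\Phi-K$. So
\[
\|\nabla c_{ji}\|\le C(j+1)c_{ji},\qquad
c_{ji}(\theta)\le(1+h)^{j+1}c_{ji}(\vartheta),
\]
where $h\to0$ as $U$ shrinks. The variable
$R_j=\sup_{\vartheta,i}c_{ji}(\vartheta)/\psi_{ti}(\vartheta)$ is at most
$\min\{1,C\gamma_0^j(1+\|F_{t-1-j}\|^2)\}$. Hence
$\|R_j\|_{4p}\le C\gamma_0^{j/(4p)}$. Under $P_\theta$,
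\[
\sup_\vartheta\|\nabla\ell_t(\vartheta)\|
\le C\Big(1+\|v_t\|^2\sum_j(1+h)^{j+1}R_j\Big)\sum_j(j+1)R_j .
\]
As $v_t$ is independent of the $R_j$, this is bounded in $L_{2p}$ once
$(1+h)\gamma_0^{1/(4p)}<1$.

\noindent$(c)$ The second bound is immediate. For the first, in the location
models use a norm in which $\Phi_0$ is a strict contraction. In the variance
models, $\E[\psi_{t+1}\mid\mathcal F_{t-1}]=\delta+\Phi\psi_t$. There we use
the $\ell_1$ norm weighted by the left Perron vector of $\Phi_0$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let Assumption \ref{ass:F} hold and let $\mathcal I$ be positive definite.
There are $l\ge1$, vectors $z_1,\dots,z_d\in\R^{lr}$ and a closed ball $U_0$
centered at $\theta_0$ such that
$\varphi(\theta)=(\E_\theta\cos(z_j^\top F_{1:l}))_{j\le d}$ is continuous and
$\|\varphi(\theta)-\varphi(\theta')\|\ge c\|\theta-\theta'\|$ on $U_0$.
\end{lemma}

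\begin{proof}
Fix $l$, and let $f_\theta$ be the product of $w_\theta$ over the words that
meet $[1,l]$. By \eqref{eq:renewal},
$\E_\theta h(F_{1:l})=\int hf_\theta/\int f_\theta$. Put
$G=\sup_\vartheta\|\nabla\log f_\vartheta\|$. By \eqref{eq:score} and
\eqref{eq:Omega}, $\sup_\theta\int G^2f_\theta<\infty$. Moreover,
\[
\int\|\nabla f_{\theta'}-\nabla f_\theta\|
\le\|\theta'-\theta\|\int G^2(f_\theta+f_{\theta'})
+\int\|\nabla\log f_{\theta'}-\nabla\log f_\theta\|f_\theta ,
\]
which tends to zero as $\theta'\to\theta$. So, for bounded $h$, the map
$\theta\mapsto\E_\theta h(F_{1:l})$ is continuously differentiable. Its
gradient at $\theta_0$ is $\operatorname{Cov}(h,\nabla\log f_{\theta_0})$.

Suppose that some $a\ne0$ is orthogonal to these gradients for all $l$ and all
$h=\cos(z^\top F_{1:l})$. It is also orthogonal to those of the sines, whose
means vanish identically. By uniqueness of Fourier transforms,
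\begin{equation}\label{eq:null}
\operatorname{Cov}\big(h(F_{1:l}),a^\top\nabla\log f_{\theta_0}\big)=0
\quad\text{for all $l$ and all bounded $h$.}
\end{equation}
By \eqref{eq:score}, $\nabla\log f_{\theta_0}$ is the sum of three terms. The
first is $\sum_{t=1}^l\nabla\ell_t$. The second is
$\sum_{t=1}^l\sum_k\nabla\log\pi_{t,k}$, which has mean zero given the values
of $F$. The third comes from the times outside $[1,l]$, and is bounded in $L_2$
uniformly in $l$ by \eqref{eq:Omega}.

Let $Z_l=l^{-1/2}\sum_{t=1}^la^\top\nabla\ell_t(\theta_0)$. The summands are
stationary ergodic martingale differences. So $Z_l$ is bounded in $L_2$ and
converges in law to $Z\sim\mathcal N(0,a^\top\mathcal Ia)$. Define $Z_l^*$ in
the same way with $\ell_{t,t-1}$ in place of $\ell_t$. It is a function of
$F_{1:l}$, and
\[
|Z_l-Z_l^*|\le\|a\|\,l^{-1/2}\sum_{k\ge t\ge1}\bar V_{t,k}\to0
\quad\text{almost surely.}
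\]
Take $h=\sin Z_l^*$ in \eqref{eq:null}, divide by $\sqrt l$, and let
$l\to\infty$. We obtain $\E[Z\sin Z]=0$. But
$\E[Z\sin Z]=a^\top\mathcal Ia\,e^{-a^\top\mathcal Ia/2}>0$, a contradiction.

The gradients of the cosine moments therefore span $\R^d$. Choose $d$ linearly
independent ones, pad their frequency vectors with zeros to a common length,
and apply the inverse function theorem.
\end{proof}

\end{document}
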